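# The Price of Affine Policies in Adaptive Linear Optimization over Stagewise Polytopes: A Sharp Exponent of 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much affine policies can lose in adaptive linear optimization with continuous fixed recourse and right-hand side uncertainty, without any sign assumptions on the data. The uncertain parameters of each stage range over their own polytope. Let $\nu$ be the total rank with which they enter the constraints, and let $N$ count the inequalities of the model. We prove that a here-and-now decision has a feasible affine policy whenever it has a feasible fully adaptive policy on the uncertainty set symmetrized about its nominal point and enlarged by the factor $7\nu^{3/4}\sqrt{\ln(4N)}$. This holds for any number of stages, and improves the linear dependence on $\nu$ obtained from an enclosing simplex. The proof multiplies two factorizations of one matrix, one from the primal and one from the dual uncertainty set. The exponent is sharp: for every $\varepsilon>0$ there are two-stage models of rank at most $\nu$ and size polynomial in $\nu$ on which affine policies lose a factor $\nu^{3/4-\varepsilon}$.

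*Key words:* robust optimization; two-stage and multistage problems; duality; affine policies

## 1. Introduction

In adaptive robust optimization a planner commits to *here-and-now* decisions and then reacts to the uncertain parameters with *wait-and-see* decisions. Optimizing over all possible reactions is intractable. The standard remedy, due to Ben-Tal et al. (2004), is to allow only reactions that are affine in the parameters observed so far. The method applies to every linear model with fixed recourse, but most guarantees on its quality require special structure.

Affine policies are optimal for certain one-dimensional control problems (Bertsimas et al. 2010) and for two-stage problems over a simplex (Bertsimas and Goyal 2012). Leclère (2026), using a theorem of Aubrun et al. (2021), shows that they are optimal for all right-hand sides only if the uncertainty set is a simplex or the dual cone of the recourse problem is simplicial. Under nonnegativity assumptions on the data, Bertsimas and Goyal (2012) prove a ratio $O(\sqrt m)$ for $m$ constraints; see also Bertsimas and Bidkhori (2015). Polylogarithmic ratios are known for nonnegative recourse matrices with budget or packing uncertainty (El Housni and Goyal 2021, El Housni et al. 2021). Kulmburg et al. (2024) bound related relaxations for zonotopes and ellipsotopes. For general models, the loss is usually estimated instance by instance, for example with binding scenarios (Hadjiyiannis et al. 2011).

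A general model can be feasible and yet have no feasible affine policy, so no cost ratio is possible. We therefore ask by what factor the uncertainty set must be enlarged before a fully adaptive planner does no better than an affine one. For a symmetric set of dimension $\nu$, an enclosing simplex gives a factor of order $\nu$. We know of no better published bound for general polyhedral models.

Our starting point is the observation of Bertsimas and de Ruiter (2016) that a two-stage model has a dualized formulation, with its own polyhedral uncertainty set, and that affine policies perform equally well in both formulations. The loss of affine policies is thus a property of a *pair* of polytopes. We use the two polytopes together to determine the exponent of this loss. Our contributions are the following.

1. We prove that, after symmetrization, an enlargement by $7\nu^{3/4}\sqrt{\ln(4N)}$ suffices (Theorem 1). Here $N$ counts inequalities. In a two-stage model $\nu$ is the rank of the matrix that multiplies the uncertain parameters, so it is at most the number of uncertain parameters in either formulation. The recourse matrix is arbitrary, and here-and-now decisions may be integer.

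2. We prove this bound for any number of stages, with $\nu$ the sum of the stage ranks, provided that the uncertainty set is a product over the stages. There is no additional factor for the horizon.

3. We show that the exponent $3/4$ cannot be lowered, even for two-stage models of polynomial size (Theorem 2). This result uses no complexity assumption.

4. We show that, with the exponent $3/4$, the power of $\ln N$ cannot be lowered either. We also show that neither the product structure nor the symmetrization can be dropped (Proposition 1).

The wait-and-see decisions must be continuous. If an uncertainty set is described with auxiliary variables, the policy is affine in those variables as well, as in Chen and Zhang (2009). Sharpness refers to the rank: in our examples the numbers of parameters and constraints are polynomially larger than $\nu$.

Section 2 introduces the model and states the main results. Section 3 proves the guarantee. Sections 4 and 5 give the examples, and Section 6 concludes.

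**Notation.** We write $e$ for the all-ones vector, $I$ for the identity matrix and $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $s_1(M)\ge s_2(M)\ge\cdots$ are the singular values of $M$. The space of affine functions on a polytope $\mathcal U$ is $\mathrm{Aff}(\mathcal U)$. Inequalities and absolute values of vectors are taken entrywise.

## 2. Primal and Dual Uncertainty in Adaptive Formulations

We state the model and the theorems in Section 2.1. Section 2.2 describes the dual objects used in the proofs.

### 2.1. The Primal Formulation

There are $T$ stages after the here-and-now decision, so $T=1$ is the two-stage case. In stage $t$ we observe $\zeta_t\in\mathcal U_t$, where $\mathcal U_t$ is a polytope described by $p_t$ inequalities, sign restrictions included. We place the origin at a nominal scenario, so that $0\in\mathcal U_t$, and write $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_T$. The model is

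$$
\begin{aligned}
\min_{x\in\mathcal X,\;y_t(\cdot)}\quad&c^\top x\\
\text{s.t.}\quad&\forall\zeta\in\mathcal U:\quad Ax+\sum_{t=1}^TB_ty_t(\zeta_1,\dots,\zeta_t)\ge\sum_{t=1}^TR_t\zeta_t+r,\qquad y_t(\zeta_1,\dots,\zeta_t)\ge0 .
\end{aligned}\tag{1}
$$

The set $\mathcal X$ is arbitrary. There are $m$ constraints and $k$ wait-and-see variables in total. We put

$$\nu_t=\operatorname{rank}R_t,\qquad \nu=\sum_t\nu_t,\qquad N=k+m+\sum_t(p_t+1),$$

and assume $\nu\ge1$. For $\rho\ge1$ the symmetrized and enlarged uncertainty set is

$$\mathcal U(\rho)=\prod_t\rho\operatorname{conv}(\mathcal U_t\cup-\mathcal U_t).$$

If each image $R_t\mathcal U_t$ is symmetric about the origin, then $\mathcal U(\rho)$ and $\rho\,\mathcal U$ give the same right-hand sides. This is the case for boxes and two-sided budget sets centered at the nominal scenario.

**Theorem 1.** *Let $\rho=7\nu^{3/4}\sqrt{\ln(4N)}$. If $x$ is feasible for (1) with $\mathcal U$ replaced by $\mathcal U(\rho)$, then $x$ is feasible for (1) with affine policies.*

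Let $z$ be the optimal value of (1), $z_{\rm aff}$ its value under affine policies, and $z(\rho)$ its fully adaptive value over $\mathcal U(\rho)$.

**Corollary 1.** *With $\rho$ as in Theorem 1, $z\le z_{\rm aff}\le z(\rho)$. If in addition $\mathcal X$ is a cone, $r=0$ and every $R_t\mathcal U_t$ is symmetric about the origin, then $z_{\rm aff}\le\rho z$.*

*Proof.* The first claim is immediate. Under the additional assumptions, scaling a feasible solution by $\rho$ gives a feasible solution for $\mathcal U(\rho)$. $\square$

The next theorem shows that both bounds have the right exponent.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C$ such that, for infinitely many $\nu$, there is a two-stage instance of (1) with $\operatorname{rank}R_1\le\nu$ and $N\le\nu^C$ that has the following properties. It satisfies the additional assumptions of Corollary 1, it has $z(\rho)=\rho z>0$ for all $\rho\ge1$, and*

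$$z_{\rm aff}>\nu^{3/4-\varepsilon}z .$$

### 2.2. The Dual Uncertainty Set

Fix $x$ and put $b=Ax-r$. We add $m$ surplus variables to the last stage and index all scalar wait-and-see variables by $l\in[k+m]$. Variable $l$ belongs to stage $t(l)$ and has column $B^l$. Its *dual slack* is the linear function

$$\tau_l(w)=-w^\top B^l,\qquad w\in\mathbb R^m.$$

The dual slacks of the surplus variables are the coordinates of $w$. A nonnegative policy is feasible precisely when, in every scenario,

$$\sum_ly_l(\zeta)\,\tau_l(w)=b^\top w-\sum_tw^\top R_t\zeta_t\qquad\text{for all }w\in\mathbb R^m.\tag{2}$$

For each stage $s$ we define the cone

$$\mathcal C_s=\{w:\ \tau_l(w)\ge0\text{ whenever }t(l)\ge s\}.$$

For $T=1$, the slice $\mathcal V=\{w\in\mathcal C_1:e^\top w=1\}$ is the dual uncertainty set of Bertsimas and de Ruiter (2016).

The *primal slacks* of stage $s$ are the constant function $1$ and the slack functions of the inequalities describing $\mathcal U_s$. We discard those that vanish identically on $\mathcal U_s$. We use the following fact several times.

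> **(F)** A linear functional on $\mathrm{Aff}(\mathcal U_s)$ that is nonnegative on all primal slacks is a nonnegative multiple of evaluation at a point of $\mathcal U_s$.

To see this, apply the functional to the coordinate functions. If its value at $1$ is positive, dividing by that value gives a point of $\mathcal U_s$. Otherwise we obtain a recession direction, which must be zero. In particular, the primal slacks span $\mathrm{Aff}(\mathcal U_s)$.

## 3. A Guarantee for Affine Policies

The proof of Theorem 1 has three parts. We first take a Farkas certificate for the absence of an affine policy. We then factorize this certificate through the primal slacks and through the dual slacks. Finally, we turn the two factorizations into a finite scenario tree on which no policy is feasible.

### 3.1. Certificates and Factorizations

The first lemma is the familiar linearization dual of affine policies; for two stages see Ardestani-Jaafari and Delage (2021) and Leclère (2026). Write $R_s=Y_s^\top X_s$, where $X_s$ and $Y_s$ have $\nu_s$ rows. For a linear map $\Lambda:\mathrm{Aff}(\mathcal U)\to\mathbb R^m$, let $\Gamma_s$ be the $\nu_s\times\nu_s$ matrix whose $j$th row is $\big(Y_s\Lambda((X_s\zeta_s)_j)\big)^\top$.

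**Lemma 1.** *If $x$ has no feasible affine policy, then there is a linear map $\Lambda$ such that $\Lambda(\sigma)\in\mathcal C_s$ for every stage $s$ and every primal slack $\sigma$ of that stage, and*

$$b^\top\Lambda(1)<\sum_s\operatorname{tr}\Gamma_s .$$

*Proof.* Consider the functions of $(\zeta,w)$ that are affine in $\zeta\in\mathcal U$ and linear in $w$. The products $\sigma(\zeta_s)\tau_l(w)$, with $\sigma$ a primal slack of a stage $s\le t(l)$, generate a polyhedral cone in this space. If the right-hand side of (2) belonged to this cone, collecting the coefficient of each $\tau_l$ would give a feasible affine policy.

Hence some linear functional is nonnegative on the cone and negative on the right-hand side of (2). Every linear functional on this space has the form $f(\zeta)g(w)\mapsto g(\Lambda(f))$ for a linear map $\Lambda$. Its value on $w^\top R_s\zeta_s$ is $\operatorname{tr}\Gamma_s$. $\square$

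The second lemma is a version of the optimal design argument of Kiefer and Wolfowitz (1960).

**Lemma 2.** *Let the linear functionals $a_1,\dots,a_n$ span the dual of a nonzero finite-dimensional space $\mathcal W$, and let $H:\mathcal W\to\mathbb R^\nu$ be linear. There are weights $\mu_i>0$ with sum $2$, vectors $v_i\in\mathbb R^\nu$ and a linear map $Q:\mathbb R^\nu\to\mathcal W$ such that, with $G=\sum_i\mu_iv_iv_i^\top$,*

$$H=\sum_i\mu_iv_ia_i^\top,\qquad HQ=G^{1/2},\qquad\|Q^\top a_i\|^2\le\nu\quad\text{for all }i.$$

*Proof.* We may assume that $H$ is onto. Otherwise we work in its range and extend $Q$ by zero on the orthogonal complement. Choose coordinates on $\mathcal W$. For a probability vector $\lambda$ put

$$\mu_i=\lambda_i+\tfrac1n,\qquad S=\sum_i\mu_ia_ia_i^\top,\qquad v_i=HS^{-1}a_i .$$

Then $H=\sum_i\mu_iv_ia_i^\top$ and $G=HS^{-1}H^\top$. Choose $\lambda$ to minimize $\ln\det G$. The partial derivative with respect to $\lambda_i$ is $-v_i^\top G^{-1}v_i$, so optimality gives

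$$\max_iv_i^\top G^{-1}v_i=\sum_i\lambda_iv_i^\top G^{-1}v_i\le\sum_i\mu_iv_i^\top G^{-1}v_i=\nu .$$

Take $Q=S^{-1}H^\top G^{-1/2}$. Then $HQ=G^{1/2}$ and $Q^\top a_i=G^{-1/2}v_i$. $\square$

### 3.2. Multiplying the Primal and Dual Factorizations

Suppose from now on that $x$ has a feasible policy $y(\cdot)$ on $\mathcal U(\rho)$ but no feasible affine policy on $\mathcal U$. Take $\Lambda$ from Lemma 1 and put

$$\bar w=\Lambda(1),\qquad \pi_l=\tau_l(\bar w)\ge0,\qquad \bar y_l=y_l(0).$$

By (2), $b^\top\bar w=\sum_l\bar y_l\pi_l\ge0$. We can therefore scale $\Lambda$ so that

$$0\le b^\top\bar w\le1<\sum_s\operatorname{tr}\Gamma_s.\tag{3}$$

Stages with $\nu_s=0$ contribute nothing. We omit them from all sums over $s$ and keep their scenarios at the origin.

Define $\beta_s(w)=\sum_{t(l)\ge s}\bar y_l\tau_l(w)$. Apply (2) to the scenario that equals $\pm\rho\zeta_s$ in stage $s$ and zero elsewhere. The decisions before stage $s$ are then the nominal ones, and the later ones are nonnegative. Hence

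$$\rho\,|w^\top R_s\zeta_s|\le\beta_s(w)\qquad\text{for all }w\in\mathcal C_s,\ \zeta_s\in\mathcal U_s.\tag{4}$$

Fix a point $\zeta_s^\circ$ in the relative interior of $\mathcal U_s$, and define a functional on $\mathrm{Aff}(\mathcal U_s)$ by

$$\psi_s(f)=\beta_s(\Lambda(f))+f(\zeta_s^\circ).$$

It is strictly positive on the primal slacks, and $\psi_s(1)\le2$ by (3).

The next lemma is the central step. It says that a large trace forces the existence of strongly correlated primal and dual perturbations that change each slack only moderately.

**Lemma 3.** *Let $\gamma_s$ be uniform on $\{-1,1\}^{\nu_s}$. There are a linear functional $g_s$ on $\mathrm{Aff}(\mathcal U_s)$ and a vector $\delta_s\in\mathbb R^m$, both depending linearly on $\gamma_s$, and a constant $\Theta_s\ge0$ with the following properties.*

*(a) $\mathbb E\,g_s(\sigma)^2\le\nu_s\psi_s(\sigma)^2$ for every primal slack $\sigma$ of stage $s$.*

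*(b) $\mathbb E\,\tau_l(\delta_s)^2\le\nu_s\pi_l^2$ whenever $t(l)\ge s$.*

*(c) $\delta_s^\top R_s\xi_s=\Theta_s$ for every $\gamma_s$, where $\xi_s$ is the vector obtained by applying $g_s$ to the coordinate functions.*

*(d) $\operatorname{tr}\Gamma_s\le\big(2\sqrt{\nu_s}\,\Theta_s/\rho\big)^{1/2}$.*

*Proof.* *The primal factorization.* Let $\sigma_i$ run over the primal slacks of stage $s$. Apply Lemma 2 to the dual space of $\mathrm{Aff}(\mathcal U_s)$, the functionals $g\mapsto g(\sigma_i)/\psi_s(\sigma_i)$, and the map $g\mapsto g(X_s\zeta_s)$. We obtain $\mu_i,v_i,G,Q$ with

$$X_s\zeta_s=\sum_i\mu_iv_i\,\frac{\sigma_i(\zeta_s)}{\psi_s(\sigma_i)}\qquad\text{on }\mathcal U_s .$$

Put $w^i=\Lambda(\sigma_i)/\psi_s(\sigma_i)$. Then $w^i\in\mathcal C_s$, $\beta_s(w^i)\le1$, and

$$\Gamma_s=\sum_i\mu_i\,v_i\,(Y_sw^i)^\top.\tag{5}$$

*The dual factorization.* For $t(l)\ge s$, fact (F) gives a scenario $\zeta^l\in\mathcal U_s$ with

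$$\tau_l(\Lambda(f))=\pi_lf(\zeta^l)\qquad\text{for all }f\in\mathrm{Aff}(\mathcal U_s).$$

Thus $\Lambda$ maps $\mathrm{Aff}(\mathcal U_s)$ into the subspace

$$\mathcal W_s=\{w:\ \tau_l(w)=0\text{ whenever }t(l)\ge s\text{ and }\pi_l=0\}.$$

The functionals $\tau_l/\pi_l$ with $t(l)\ge s$ and $\pi_l>0$ span the dual of $\mathcal W_s$, because the coordinates of $w$ are dual slacks of the last stage. If $\mathcal W_s=\{0\}$, then $\Gamma_s=0$ and we take $g_s,\delta_s,\Theta_s$ to be zero. Otherwise we apply Lemma 2 to these functionals and the map $Y_s$. We obtain $\mu'_l,v'_l,G',Q'$ with

$$\Gamma_s=\sum_l\mu'_l\,(X_s\zeta^l)\,(v_l')^\top.\tag{6}$$

*The product.* Let $P$ and $P'$ have columns $\sqrt{\mu_i}\,v_i$ and $\sqrt{\mu'_l}\,v'_l$. Multiplying (5) by (6) gives

$$\Gamma_s^2=PMP'^\top,\qquad M_{il}=\sqrt{\mu_i\mu'_l}\;(w^i)^\top R_s\zeta^l .$$

Every entry of $M$ pairs a dual scenario with a primal scenario. By (4), $\|M\|_F\le2/\rho$.

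Let $\Theta_s$ be the sum of the singular values of $P'^\top P$, a matrix of rank at most $\nu_s$. The nonzero eigenvalues of $\Gamma_s^2$ are those of $MP'^\top P$. The inequalities of Weyl and Horn (Horn and Johnson 1991, Section 3.3) state that the eigenvalues of a square product $M_1M_2$ satisfy

$$\sum_j|\lambda_j(M_1M_2)|^{1/2}\le\sum_j\big(s_j(M_1)s_j(M_2)\big)^{1/2}.$$

With two applications of the Cauchy–Schwarz inequality we get

$$\operatorname{tr}\Gamma_s\le\sum_j|\lambda_j(\Gamma_s^2)|^{1/2}\le\Big(\sum_{j\le\nu_s}s_j(M)\Big)^{1/2}\Theta_s^{1/2}\le\big(\sqrt{\nu_s}\,\|M\|_F\,\Theta_s\big)^{1/2}.$$

This proves (d).

*The perturbations.* Since $PP^\top=G$ and $P'P'^\top=G'$, the matrices $P'^\top P$ and $G^{1/2}G'^{1/2}$ have the same nonzero singular values. Take a singular value decomposition $G^{1/2}G'^{1/2}=ODO'^\top$, and set

$$g_s=QO\gamma_s,\qquad\delta_s=Q'O'\gamma_s .$$

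Properties (a) and (b) follow from the last inequality of Lemma 2. When $\pi_l=0$, property (b) holds because $\delta_s\in\mathcal W_s$. Finally,

$$\delta_s^\top R_s\xi_s=\langle G^{1/2}O\gamma_s,\;G'^{1/2}O'\gamma_s\rangle=\gamma_s^\top D\gamma_s=\operatorname{tr}D=\Theta_s.\qquad\square$$

Table 1 lists the corresponding objects in the two factorizations.

**Table 1.** The two factorizations of $\Gamma_s$.

| | Primal factorization (5) | Dual factorization (6) |
|---|---|---|
| One term for each | primal slack $\sigma_i$ | dual slack $\tau_l$ |
| Slack normalized by | $\psi_s(\sigma_i)$ | $\pi_l$ |
| Scenario produced | $w^i\in\mathcal C_s$ | $\zeta^l\in\mathcal U_s$ |
| Perturbation produced | $\xi_s$ | $\delta_s$ |

### 3.3. Building the Scenario Tree

We now combine the perturbations of all stages. Rounding with random signs against many constraints at once follows Nemirovski et al. (1999). A stopping rule keeps the construction nonanticipative.

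*Proof of Theorem 1.* Take the vectors $\gamma_s$ independent, and let $\kappa^2=2\ln(4N)$. Call stage $s$ *good* if

$$|g_s(\sigma)|\le\kappa\sqrt{\nu_s}\,\psi_s(\sigma)\quad\text{for all primal slacks }\sigma\text{ of stage }s,\tag{7}$$

$$\Big|\sum_{j<s}\tau_l(\delta_j)\Big|+|\tau_l(\delta_s)|\le3\kappa\sqrt\nu\,\pi_l\quad\text{whenever }t(l)\ge s.\tag{8}$$

Let $\chi_s=1$ if all stages up to $s$ are good, and $\chi_s=0$ otherwise.

We use the maximal form of the inequality of Hoeffding (1963). For independent uniform signs with coefficient vector $a$, the probability that some partial sum exceeds $\kappa\|a\|$ in absolute value is at most $2\exp(-\kappa^2/2)=1/(2N)$. By Lemma 3(a), each inequality in (7) fails with at most this probability. By Lemma 3(b), the same bound applies, for each $l$, to the event that

$$\max_{s\le t(l)}\Big|\sum_{j\le s}\tau_l(\delta_j)\Big|>\kappa\sqrt\nu\,\pi_l .$$

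If none of these events occurs, then (8) holds in all stages. There are at most $N$ events altogether, so $\mathbb E\chi_s\ge1/2$ for every $s$.

Define the random primal scenario and dual vector

$$\zeta_s=\frac{\rho\,\chi_s\xi_s}{2\kappa\sqrt{\nu_s}},\qquad w=\bar w+\sum_s\frac{\chi_s\delta_s}{3\kappa\sqrt\nu}.$$

We first check that $\zeta\in\mathcal U(\rho)$. Suppose $\chi_s=1$. By (7) and (F), the functionals $\psi_s\pm g_s/(\kappa\sqrt{\nu_s})$ are multiples $m_\pm\ge0$ of evaluations at points $\zeta^\pm\in\mathcal U_s$, and $m_++m_-=2\psi_s(1)\le4$. Therefore

$$\zeta_s=\tfrac\rho4\,(m_+\zeta^+-m_-\zeta^-)\in\rho\operatorname{conv}(\mathcal U_s\cup-\mathcal U_s).$$

The indicator $\chi_s$ depends only on $\gamma_1,\dots,\gamma_s$ and is unchanged when $\gamma_s$ changes sign. Hence both $\zeta_s$ and $\chi_s\delta_s$ have mean zero given the earlier stages. Together with (8), this gives

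$$\mathbb E\big[\tau_l(w)\mid\gamma_1,\dots,\gamma_{t(l)}\big]=\pi_l+\sum_{s\le t(l)}\frac{\chi_s\tau_l(\delta_s)}{3\kappa\sqrt\nu}\ge0 .$$

The decision $y_l(\zeta)$ is nonnegative and determined by $\gamma_1,\dots,\gamma_{t(l)}$. So the left-hand side of (2) has nonnegative expectation. On the right-hand side, the products of $\zeta_s$ with $\bar w$ and with the increments of other stages have mean zero. By Lemma 3(c),

$$0\le b^\top\bar w-\sum_s\frac{\rho\,\Theta_s\,\mathbb E\chi_s}{6\kappa^2\sqrt{\nu\nu_s}},\qquad\text{and so}\qquad\sum_s\frac{\Theta_s}{\sqrt{\nu_s}}\le\frac{12\kappa^2\sqrt\nu}{\rho}.$$

Lemma 3(d) and the Cauchy–Schwarz inequality now yield

$$\sum_s\operatorname{tr}\Gamma_s\le\sqrt{\frac2\rho}\,\Big(\sum_s\nu_s\Big)^{1/2}\Big(\sum_s\frac{\Theta_s}{\sqrt{\nu_s}}\Big)^{1/2}\le\frac{\sqrt{48\ln(4N)}\;\nu^{3/4}}{\rho}<1 .$$

This contradicts (3). $\square$

The proof treats one $x$ at a time. It therefore also covers matrices $R_t(x)$ that depend on the here-and-now decision.

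## 4. Example 1: Models That Attain the Exponent 3/4

In this section we prove Theorem 2. We first build a polytope of constant size whose points can be concentrated on only a small part of an assignment. The certificate against affine policies, in contrast, behaves as if it knew an entire assignment. We then take a tensor power and reduce the rank by a random projection. Auxiliary symbols are local to this section.

### 4.1. Problem Setting

Let $q\ge32$ be a power of two, and put $d=3\log_2q$ and $M=2d^2$. Then $2d\le q$. The following weights are a variant of the dual polynomial for the OR function of Špalek (2008).

**Lemma 4.** *There are real numbers $\alpha_S$, indexed by the nonempty proper subsets of $[M]$, such that*

$$\sum_S\alpha_S=1,\qquad\sum_S|\alpha_S|\le2d,\qquad\Big|\sum_{S\subseteq H}\alpha_S\Big|\le q^{-2}\quad\text{for all }H\subsetneq[M].$$

*Proof.* For $j\in[d]$ let $\omega_j=\prod_{i\in[d]\setminus\{j\}}i^2/(i^2-j^2)$. By Lagrange interpolation, $\sum_j\omega_jf(j^2)=f(0)$ for every polynomial $f$ of degree less than $d$. Moreover,

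$$|\omega_j|=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le2.$$

Spread the weight $\omega_j$ equally over the sets of size $M-j^2$, and give all other sets weight zero. The first two claims follow. If $H$ omits $h\ge1$ elements, then

$$\sum_{S\subseteq H}\alpha_S=\sum_j\omega_j\prod_{i=0}^{h-1}\frac{j^2-i}{M-i}.$$

For $h<d$ this is zero by interpolation. For $h\ge d$ each product lies in $[0,2^{-d}]$, and $2d\,2^{-d}\le q^{-2}$. $\square$

**Assignments and features.** The *sites* are the elements of $[q]\times[M]$. A *block* is a set of the form $\{j\}\times([M]\setminus\{i\})$. Let $\mathbb F$ be a finite field, to be chosen large. A *value* is a triple of polynomials over $\mathbb F$ of degree at most two. A *partial assignment* gives values to some of the sites. We call it *local* if its domain lies in one block.

The feature space has a coordinate $(j,S,a_S)$ for every $j\in[q]$, every nonempty proper $S\subset[M]$, and every assignment $a_S$ of values to $\{j\}\times S$. For a partial assignment $a$, the vector $u(a)$ has entry $\sqrt{|\alpha_S|/q}$ in this coordinate if $a$ extends $a_S$, and zero otherwise. Let $J$ be the diagonal matrix with entries $\operatorname{sign}\alpha_S$. By Lemma 4,

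$$\langle u(a),Ju(a)\rangle=1\quad\text{and}\quad\|u(a)\|^2\le2d\qquad\text{if }a\text{ assigns all sites}.\tag{9}$$

Let $\mathcal L$ consist of the vectors $u(a)$ for local $a$, together with the coordinate unit vectors multiplied by $q^{-3}$. Two local assignments can agree only inside one block. So Lemma 4 also gives

$$\|v\|^2\le2d/q\le1,\qquad|\langle v,Jv'\rangle|\le q^{-3}\qquad\text{for all }v,v'\in\mathcal L.\tag{10}$$

**The basic polytope.** The polytope describes the no-signaling strategies of a two-player game. The game combines polynomial fingerprints with the odd-cycle game of Cleve et al. (2004).

A *fingerprint* $\varphi$ gives three elements $\varphi_{s,1},\varphi_{s,2},\varphi_{s,3}$ of $\mathbb F$ to each site $s$. A *label* is a pair $(D,o)$, with $D$ a nonempty set of sites and $o\in\{1,2,3\}$. It carries the linear form $\varphi\mapsto\sum_{s\in D}\varphi_{s,o}$. A *view* is a set of labels, and an *answer* gives a polynomial of degree at most two to each label of the view. There are two kinds of views.

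- For each block there is a *block view*, with the labels $(\{s\},o)$ for all sites $s$ of the block and all $o$. Every answer is allowed. We regard an answer as an assignment of values to the block.
- For each set $D$ that lies in no block and each pair $o\ne o'$ there is a *check view* $\{(D,o),(D,o')\}$. An answer is allowed if its two quadratic coefficients are $0$ and $1$, in either order.

The number $K$ of views depends only on $q$. The forms of the labels in the union of any two views are linearly independent. Indeed, for a fixed $o$ they belong to distinct singletons, or to singletons of one block and one set not contained in that block, or to at most two distinct nonempty sets.

An *outcome* is a tuple $i=(V,h,a,\varphi)$ of a view, a point $h\in\mathbb F$, an allowed answer and a fingerprint. We require that each polynomial of the answer, evaluated at $h$, equals the form of its label, evaluated at $\varphi$. Let $\mathcal I$ be the set of outcomes. Let $\mathcal E\subset\mathbb R^{\mathcal I}$ be the subspace of vectors $p$ such that

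- for each $(V,a)$, the sum $\sum_\varphi p(V,h,a,\varphi)$ does not depend on $h$;
- for each $(h,\varphi)$, the sum $\sum_ap(V,h,a,\varphi)$ does not depend on $V$.

Under a probability vector in $\mathcal E$, the point $h$ is uniform and independent of $(V,a)$, and the view $V$ is uniform and independent of $(h,\varphi)$.

Finally, we attach features to outcomes. Let $V$ be the view of the block $\{j\}\times([M]\setminus\{i\})$. We obtain $u_V(a)$ from $u(a)$ by multiplying the coordinates $(j,S,a_S)$ with $i\notin S$ by $K/(M-|S|)$, and setting all other coordinates to zero. This vector depends only on the restriction of $a$ to the block. For check views we put $u_V=0$. For every partial assignment $a$,

$$\frac1K\sum_Vu_V(a)=u(a).\tag{11}$$

Let $F$ be the matrix whose column for the outcome $(V,h,a,\varphi)$ is $u_V(a)$.

### 4.2. Two Properties of the Basic Polytope

The first property will give the certificate against affine policies.

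**Lemma 5.** *There is a probability distribution on $\mathcal I\times\mathcal I$, written as a matrix $\Omega$, whose rows and columns lie in $\mathcal E$ and which satisfies $\operatorname{tr}(F\Omega F^\top J)=1$. If $\mathbb F$ is large enough, then also $\|F\Omega F^\top\|_F\le q^{-8}$.*

*Proof.* Draw $V,V',h,h'$ independently and uniformly. Draw a polynomial for each label in $V\cup V'$ as follows.

- All constant and linear coefficients, and the quadratic coefficients of singleton labels, are independent and uniform in $\mathbb F$.
- Independently, the remaining quadratic coefficients are uniform among the $0/1$ choices allowed by both views.

Such choices exist because any two edges of a triangle can be properly two-colored. Let $a$ and $a'$ be the restrictions to $V$ and $V'$. Each is uniform among the allowed answers of its own view, whatever the other view is.

Draw $\varphi$ uniformly among the fingerprints that match all these polynomials at $h$. This is possible by linear independence. If $h'=h$, put $\varphi'=\varphi$. Otherwise draw $\varphi'$ independently in the same way at $h'$. Let $\Omega$ be the joint law of $(V,h,a,\varphi)$ and $(V',h',a',\varphi')$.

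The law of $(V,a,V',h',a',\varphi')$ given $h$ does not depend on $h$. This gives the first condition of $\mathcal E$ for every column.

For the second condition, fix $V,V',h,h'$ and $a'$. The evaluations of the polynomials of $V\setminus V'$ at the one or two points $h,h'$ are independent and uniform. By linear independence, $\varphi$ and $\varphi'$ are therefore uniform subject only to matching $a'$. They are equal if $h=h'$ and independent otherwise. This law does not depend on $V$, and neither does the law of $a'$. So the columns lie in $\mathcal E$, and by symmetry so do the rows.

On block views, $a$ and $a'$ are distributed as restrictions of one uniform assignment $a^*$ of all sites. By (11),

$$F\Omega F^\top=\mathbb E\,u(a^*)u(a^*)^\top,$$

and the trace identity follows from (9). If $a^{**}$ is an independent copy of $a^*$, the squared Frobenius norm equals $\mathbb E\langle u(a^*),u(a^{**})\rangle^2$. The inner product is at most $2d$, and it vanishes unless the two assignments agree at some site. The expectation is thus at most $4d^2qM/|\mathbb F|^9$. $\square$

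The second property says that actual points of the polytope are close to mixtures of local assignments. Put $c_0=(2K+q)2^M$, which does not depend on $\mathbb F$.

**Lemma 6.** *For every $\delta>0$ the following holds if $\mathbb F$ is large enough. For each probability vector $p\in\mathcal E$ there are vectors $v_i\in\mathcal L$ and $z_i$, $i\in\mathcal I$, such that*

$$Fp'=\sum_ip'_i(v_i+z_i)\ \text{ for all }p'\in\mathcal E,\qquad\|z_i\|_1\le c_0,\qquad\Big\|\sum_ip_i|z_i|\Big\|\le\delta .$$

*Proof.* Probabilities refer to $p$. Fix $\delta_0>0$. Call a value *heavy* if, conditionally on some block view, some site receives it with probability at least $\delta_0$. There are at most $H=qM^2/\delta_0$ heavy values.

From $(h,\varphi)$ we decode a partial assignment $\hat a$. If exactly one heavy value evaluates at $h$ to $(\varphi_{s,1},\varphi_{s,2},\varphi_{s,3})$, we give it to site $s$. Otherwise we leave $s$ unassigned. We consider two bad events.

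The first is that two distinct values, taken from the heavy values and the values of the current answer to a block view, agree at $h$. Since $h$ is independent of $(V,a)$, this event has probability at most $(H+M)^2/|\mathbb F|$. Outside this event, on the block of a block view, $\hat a$ is exactly the restriction of $a$ to the sites with heavy values.

The second is that $\hat a$ is not local. Fix a nonlocal partial assignment with heavy values and domain $D$. Summing its values over $D$ gives three polynomials $f_1,f_2,f_3$. A triangle cannot be properly two-colored, so some pair $(f_o,f_{o'})$ is not an allowed answer to the check view $\{(D,o),(D,o')\}$.

The event that $\hat a$ equals the fixed assignment depends only on $(h,\varphi)$. We may therefore compute its probability conditionally on this check view. The event then forces the answer, which differs from $(f_o,f_{o'})$, to agree with it at $h$. This has probability at most $2/|\mathbb F|$. By a union bound, the second bad event has probability at most $2(H+1)^{qM}/|\mathbb F|$.

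Now put $v_i=u(\hat a)$ if $\hat a$ is local, and $v_i=0$ otherwise. Note that $0\in\mathcal L$, since the empty assignment is local. Define

$$z_i=u_V(a)-u_V(\hat a)+u(\hat a)-v_i .$$

Then $\|z_i\|_1\le c_0$. The column of $F$ for outcome $i$ differs from $v_i+z_i$ by $u_V(\hat a)-u(\hat a)$. By (11) and the second condition of $\mathcal E$, these differences sum to zero against every $p'\in\mathcal E$.

Outside the bad events, $z_i$ is the part of $u_V(a)$ in the coordinates that contain a value that is not heavy. The contribution of these outcomes to $\sum_ip_i|z_i|$ therefore has entries at most $M\delta_0$ and $\ell_1$-norm at most $c_0$. Its Euclidean norm is at most $\sqrt{c_0M\delta_0}$. The bad outcomes contribute at most $c_0$ times their probability. It remains to choose first $\delta_0$ small and then $\mathbb F$ large. $\square$

### 4.3. Tensor Powers and Random Projection

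Let $\mathcal K_n$ be the set of probability vectors in $\mathcal E^{\otimes n}$. Write $F_n$, $J_n$ and $\Omega_n$ for the $n$th tensor powers of $F$, $J$ and $\Omega$. Let $\mathcal L_n$ be the set of $n$-fold tensor products of members of $\mathcal L$, and let $\|\cdot\|_*$ be the norm with unit ball $\operatorname{conv}(\mathcal L_n\cup-\mathcal L_n)$.

Put $W=q^3c_0$, and define $\lambda>0$ and $\delta>0$ by $W^\lambda=2$ and $\delta^\lambda=q^{-4}/2$. We fix a field that is large enough for Lemmas 5 and 6. From now on only $n$ grows, and constants in $O(\cdot)$ may depend on $q$.

**Lemma 7.** *For every $p\in\mathcal K_n$ we can write $F_np=v(p)+z(p)$ with*

$$\|v(p)\|_*\le4^n,\qquad\|z(p)\|\le q^{-4n}.$$

*Moreover, $F_n\mathcal K_n$ lies in the convex hull of at most $|\mathcal I|^n$ vectors of squared norm at most $(2dM^2q)^n$.*

*Proof.* We show by induction that $F_np=\sum_{S\subseteq[n]}f_S$ with $\|f_S\|_*\le W^{|S|}$ and $\|f_S\|\le\delta^{|S|}$. The case $n=0$ is trivial.

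Let $(p_i)$ be the marginal of the last factor. It lies in $\mathcal E$, so Lemma 6 gives vectors $v_i$ and $z_i$. For $p_i>0$, the conditional law $p^i$ of the other factors lies in $\mathcal K_{n-1}$. Since $p\in\mathcal E^{\otimes n}$, the identity of Lemma 6 applies to each fiber of the last factor, and

$$F_np=\sum_ip_i\,(F_{n-1}p^i)\otimes(v_i+z_i).$$

Expand $F_{n-1}p^i=\sum_Sf^i_S$ by the induction hypothesis, and put

$$f_S=\sum_ip_if_S^i\otimes v_i,\qquad f_{S\cup\{n\}}=\sum_ip_if^i_S\otimes z_i .$$

The bounds on $\|\cdot\|_*$ follow from $\|v_i\|_*\le1$ and $\|z_i\|_*\le q^3\|z_i\|_1\le W$. The Euclidean bound on $f_S$ follows from $\|v_i\|\le1$. For $f_{S\cup\{n\}}$, the triangle inequality in each coordinate of the last factor gives

$$\|f_{S\cup\{n\}}\|\le\delta^{|S|}\Big\|\sum_ip_i|z_i|\Big\|\le\delta^{|S|+1}.$$

This completes the induction. Let $v(p)$ collect the terms with $|S|\le\lambda n$, and let $z(p)$ collect the rest. Then $\|v(p)\|_*\le2^nW^{\lambda n}=4^n$ and $\|z(p)\|\le2^n\delta^{\lambda n}=q^{-4n}$.

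For the last claim, every vector of $\mathcal E$ has a constant marginal on views. Hence the tuple of views is uniform under every $p\in\mathcal K_n$. All $n$ views are block views with probability $(qM/K)^n$, and all other outcomes have zero columns. So $F_np$ is a convex combination of columns of $(qM/K)^nF_n$. Each column of $F$ has squared norm at most $2dK^2/q$, which gives the bound. $\square$

We now set

$$\nu=q^{4n},\qquad\theta=(4dM^2)^nq^{-3n}.$$

By a *conditional law* we mean a nonzero row or column of $\Omega_n$, scaled to have sum one. Conditional laws lie in $\mathcal K_n$. We fix one decomposition from Lemma 7 for each $p\in\mathcal K_n$.

**Lemma 8.** *For all large $n$ there is a matrix $Z$ with $\nu$ rows such that:*

*(a) $|\langle Zv,ZJ_nv'\rangle|\le\theta$ for all $v,v'\in\mathcal L_n$;*

*(b) $\|Zf\|\le2\|f\|$ and $\|ZJ_nf\|\le2\|f\|$ whenever $f\in\mathcal L_n$ or $f=z(p)$ for a conditional law $p$;*

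*(c) $\|Zz(p)\|^2\le\theta$ and $\|ZJ_nz(p)\|^2\le\theta$ for all $p\in\mathcal K_n$;*

*(d) the matrix $\Gamma=ZF_n\Omega_nF_n^\top J_nZ^\top$ satisfies $\|\Gamma-I/\nu\|_F\le q^{-7n}$.*

*Proof.* Let $Z$ have independent normal entries with mean zero and variance $1/\nu$. We show that each property holds with probability tending to one.

For fixed vectors $f,f'$ and $0<t<1$, the chi-square tail bound and polarization give

$$\mathbb P\big(|\langle Zf,Zf'\rangle-\langle f,f'\rangle|>t\|f\|\|f'\|\big)\le4\exp(-\nu t^2/8).$$

Take $t=n/\sqrt\nu$. Properties (a) and (b) involve only $\exp(O(n))$ pairs, so a union bound applies. This gives (b). By (10) it also bounds the left-hand side of (a) by $q^{-3n}+n(2d)^nq^{-3n}\le\theta$.

For (c) we use Chevet's inequality (Vershynin 2018, Section 8.7). For a bounded set $\mathcal S$ and a standard normal vector $g$, it states that

$$\mathbb E\sup_{f\in\mathcal S}\|Zf\|\le C_0\Big(\sup_{f\in\mathcal S}\|f\|+\nu^{-1/2}\,\mathbb E\sup_{f\in\mathcal S}\langle g,f\rangle\Big),$$

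where $C_0$ is an absolute constant. Take $\mathcal S=\{z(p):p\in\mathcal K_n\}$. By Lemma 7, the vectors $F_np$ and $v(p)$ lie in convex hulls of $\exp(O(n))$ fixed vectors of norm at most $(2dM^2q)^{n/2}$. The last expectation is therefore $O(\sqrt n)\,(2dM^2q)^{n/2}$. The whole bound is $O(\sqrt n)\,2^{-n/2}\sqrt\theta$. The same estimate holds for $J_n\mathcal S$, and Markov's inequality gives (c).

By Lemma 5, the matrix $F_n\Omega_nF_n^\top J_n$ has trace one and Frobenius norm at most $q^{-8n}$. Hence $\mathbb E\Gamma=I/\nu$, and each of the $\nu^2$ entries of $\Gamma$ has variance at most $2q^{-16n}/\nu^2$. Markov's inequality gives (d). $\square$

### 4.4. Why Do Affine Policies Fail?

We cut two copies of $\mathcal K_n$ by inequalities that make their bilinear pairing small. These inequalities do not exclude the certificate $\Omega_n$.

*Proof of Theorem 2.* Put $\theta'=8\cdot4^n\theta$ and $R=(ZJ_nF_n)^\top ZF_n$, so that $\operatorname{rank}R\le\nu$. Define

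$$
\begin{aligned}
\mathcal P&=\{\zeta\in\mathcal K_n:\ |\langle ZF_n\zeta,ZJ_nv\rangle|\le\theta'\ \text{ for all }v\in\mathcal L_n\},\\
\mathcal V&=\{w\in\mathcal K_n:\ |\langle Zv,ZJ_nF_nw\rangle|\le\theta'\ \text{ for all }v\in\mathcal L_n\}.
\end{aligned}
$$

We call the added inequalities *cuts*. By Lemma 7 and Lemma 8(a,b), at every conditional law the left-hand side of each cut is at most

$$4^n\theta+4q^{-4n}\le\theta'/4.\tag{12}$$

In particular, both polytopes are nonempty.

*The model.* Write the cone generated by $\mathcal V$ as $\{w\ge0:B^\top w\le0\}$. The columns of $B$ express the equations of $\mathcal E^{\otimes n}$ and the cuts, with $\theta'$ replaced by $\theta'e^\top w$. Describe the cone generated by $\mathcal P$ in the same way, and let

$$\mathcal U=\{(\zeta^+,\zeta^-):\ \zeta^\pm\in\operatorname{cone}\mathcal P,\ e^\top(\zeta^++\zeta^-)\le1\}.$$

The instance is

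$$\min_{x\in\mathbb R}\ x\quad\text{s.t.}\quad\forall(\zeta^+,\zeta^-)\in\mathcal U\ \ \exists y\ge0:\quad xe+By\ge R(\zeta^+-\zeta^-).\tag{13}$$

It satisfies the additional assumptions of Corollary 1, and $N=\exp(O(n))=\nu^{O(1)}$. Its dual uncertainty set is $\mathcal V$. By Farkas' lemma,

$$z(\rho)=\rho z,\qquad z=\max_{\zeta\in\mathcal P,\,w\in\mathcal V}|w^\top R\zeta| .$$

*The fully adaptive value.* For $\zeta\in\mathcal P$ and $w\in\mathcal V$, the decompositions of Lemma 7 give

$$
\begin{aligned}
w^\top R\zeta={}&\langle Zv(\zeta),ZJ_nF_nw\rangle+\langle ZF_n\zeta,ZJ_nv(w)\rangle\\
&-\langle Zv(\zeta),ZJ_nv(w)\rangle+\langle Zz(\zeta),ZJ_nz(w)\rangle .
\end{aligned}
$$

In absolute value, each of the first two terms is at most $4^n\theta'$ by the cuts. The third is at most $16^n\theta$ by Lemma 8(a), and the fourth is at most $\theta$ by Lemma 8(c). Hence

$$z\le18\cdot16^n\theta=18\,(256d^5)^nq^{-3n}.\tag{14}$$

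*The affine value.* We claim that

$$f^\top\Omega_ng\ge0\quad\text{whenever }f^\top\zeta\ge0\text{ on }\mathcal P\text{ and }g^\top w\ge0\text{ on }\mathcal V.\tag{15}$$

By Farkas' lemma it suffices to check vectors $f$ and $g$ of three types: unit vectors, vectors orthogonal to $\mathcal E^{\otimes n}$, and homogenized cuts.

- If either vector is orthogonal to $\mathcal E^{\otimes n}$, the product vanishes.
- For two unit vectors, the product is an entry of $\Omega_n\ge0$.
- For a unit vector and a cut, the claim follows from (12).
- For two cuts, let $v,v'\in\mathcal L_n$ be the vectors that define them. The marginals of $\Omega_n$ are averages of conditional laws, so they also satisfy (12). Thus
$$f^\top\Omega_ng\ge\tfrac12\theta'^2-|(ZJ_nv)^\top\Gamma Zv'|.$$
By Lemma 8(a,b,d), the last term is at most $\theta/\nu+4q^{-7n}\le5\theta^2$, which is less than $\theta'^2/2$.

This proves (15).

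Now let $x$ have a feasible affine policy in (13). On the scenarios $(\zeta,0)$ with $\zeta\in\mathcal P$ we have $e^\top\zeta=1$, so the policy can be written as $y=Y\zeta$. All rows of $Y$ and of $xee^\top+BY-R$ are nonnegative on $\mathcal P$. The unit vectors and the columns of $-B$ are nonnegative on $\mathcal V$. Therefore

$$xee^\top-R=I\,(xee^\top+BY-R)+(-B)\,Y$$

is a sum of matrices $gf^\top$ with $f$ and $g$ as in (15). Multiplying by $\Omega_n$ and taking traces, we obtain

$$x\ge\operatorname{tr}(R\Omega_n)=\operatorname{tr}\Gamma\ge1-\sqrt\nu\,q^{-7n}\ge\tfrac12 .$$

So $z_{\rm aff}\ge1/2$, and $z>0$ by Corollary 1.

Finally, choose $q$ so large that $256d^5\le q^\varepsilon$. By (14), for all large $n$,

$$\frac{z_{\rm aff}}z\ge\frac{q^{(3-\varepsilon)n}}{36}>\nu^{3/4-\varepsilon}.\qquad\square$$

## 5. Example 2: The Role of the Assumptions

The remaining features of Theorem 1 can be tested on one elementary model. Linear gaps of a similar kind are known for the cross-polytope; see Leclère (2026).

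**Proposition 1.**

*(a) In Theorem 1, $\rho$ cannot be replaced by $O(\nu^{3/4}(\ln N)^\gamma)$ for any $\gamma<1/2$.*

*(b) If the uncertainty polytope may couple the stages, an enlargement by a factor $\nu$ can be necessary with $T=2$ and $O(\nu)$ inequalities.*

*(c) If $\mathcal U(\rho)$ is replaced by $\rho\,\mathcal U$, then no finite $\rho$ suffices, even for one fixed two-stage model.*

*Proof.* Let $\mathcal S\subset\mathbb R^\nu$ be a full-dimensional polytope that is symmetric about the origin, with vertices $a_l$. Consider the constraints

$$\forall\zeta\in\mathcal S\ \ \exists y\ge0:\qquad\sum_ly_la_l=\zeta,\qquad\sum_ly_l\le x.\tag{16}$$

They are feasible on $\rho\mathcal S$ for $x=\rho$. Suppose that $y_l=u_l+v_l^\top\zeta$ is feasible on $\mathcal S$. Then $\sum_la_lv_l^\top=I$, and nonnegativity at $-a_l$ gives $v_l^\top a_l\le u_l$. Taking traces, $\nu\le\sum_lu_l\le x$. So an enlargement by a factor $\nu$ is necessary.

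For (a), let $\mathcal S$ be the product of $n$ cross-polytopes of dimension $n$. It has $n2^n$ facets and $(2n)^n$ vertices. Thus $\nu=n^2$ and $\ln N=O(\sqrt\nu\ln\nu)$, and $\nu^{3/4}(\ln N)^\gamma=o(\nu)$ for $\gamma<1/2$.

For (b), take the uncertainty set $\{(\zeta_1,\zeta_2):-\zeta_2\le\zeta_1\le\zeta_2,\ e^\top\zeta_2\le1\}$. Its projection on $\zeta_1$ is the cross-polytope. Impose (16) on $\zeta_1$, with $y$ chosen before $\zeta_2$ is observed.

For (c), let $\mathcal S$ be a square, take $\mathcal U=\{(\zeta,t):\zeta\in t\mathcal S,\ 0\le t\le1\}$, and replace $x$ by $t$ in (16). The model is feasible on every $\rho\,\mathcal U$. An affine policy restricted to $t=1$ would give $2\le1$. $\square$

## 6. Concluding Remarks

We have shown that, for continuous fixed recourse and stagewise polyhedral uncertainty, affine policies lose a factor $O(\nu^{3/4}\sqrt{\ln N})$ in the size of the symmetrized uncertainty set. Two-stage models of polynomial size come arbitrarily close to this exponent. The upper bound rests on the symmetry between the primal and the dual uncertainty set. Each set factorizes the same certificate, and the product of the two factorizations contains only pairings of actual scenarios.

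Since $\nu\le m$ in a two-stage model, the guarantee also holds in terms of the number of constraints. We have not determined the best exponent in that parameter. Theorem 2 concerns affine policies only, and makes no claim about stronger approximations such as the semidefinite ones of Xu and Burer (2018).

## References

Ardestani-Jaafari, A., E. Delage. 2021. Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. *INFORMS Journal on Computing* **33** 1138–1161.

Aubrun, G., L. Lami, C. Palazuelos, M. Plávala. 2021. Entangleability of cones. *Geometric and Functional Analysis* **31** 181–205.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99** 351–376.

Bertsimas, D., H. Bidkhori. 2015. On the performance of affine policies for two-stage adaptive optimization: a geometric perspective. *Mathematical Programming* **153** 577–594.

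Bertsimas, D., F. J. C. T. de Ruiter. 2016. Duality in two-stage adaptive linear optimization: faster computation and stronger bounds. *INFORMS Journal on Computing* **28** 500–511.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* **134** 491–531.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research* **35** 363–394.

Chen, X., Y. Zhang. 2009. Uncertain linear programs: extended affinely adjustable robust counterparts. *Operations Research* **57** 1469–1482.

Cleve, R., P. Høyer, B. Toner, J. Watrous. 2004. Consequences and limits of nonlocal strategies. *Proceedings of the 19th IEEE Conference on Computational Complexity*. 236–249.

El Housni, O., A. Foussoul, V. Goyal. 2021. LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868.

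El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research* **46** 674–711.

Hadjiyiannis, M., P. Goulart, D. Kuhn. 2011. A scenario approach for estimating the suboptimality of linear decision rules in two-stage robust optimization. *50th IEEE Conference on Decision and Control and European Control Conference*. 7386–7391.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Horn, R. A., C. R. Johnson. 1991. *Topics in Matrix Analysis*. Cambridge University Press.

Kiefer, J., J. Wolfowitz. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* **12** 363–366.

Kulmburg, A., L. Schäfer, M. Althoff. 2024. Approximability of the containment problem for zonotopes and ellipsotopes. arXiv:2404.11185.

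Leclère, V. 2026. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Nemirovski, A., C. Roos, T. Terlaky. 1999. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming* **86** 463–473.

Špalek, R. 2008. A dual polynomial for OR. arXiv:0803.4516.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Xu, G., S. Burer. 2018. A copositive approach for two-stage adjustable robust optimization with uncertain right-hand sides. *Computational Optimization and Applications* **70** 33–59.
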